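# Genetic variance and cross-ancestry covariance from summary statistics: asymptotic normality without orthogonality, and the exact reference panel size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linkage disequilibrium score regression (LDSC) estimates genetic variance and covariance from summary statistics on $p$ variants and an external reference panel. Xue and Zhao proved that it is asymptotically normal under fixed effects. They require an orthogonality condition on the effects, a panel much larger than $\sqrt p$, and further restrictions on signal strength and sample size. We show that all these requirements disappear when the LD scores are replaced by unbiased estimators of powers of the block precision matrices. In the same Gaussian model, the resulting estimators are asymptotically normal for every vector of effects and have consistent standard errors. For polygenic traits the panel need not grow. With LD blocks of size $q$, a panel of $q+8$ individuals suffices for genetic variance, and $q+4$ per ancestry suffice for cross-ancestry covariance. For fixed $q\ge3$, both numbers are the exact thresholds for the parametric rate. We determine the minimax risk for every panel of at least $q$ individuals. One individual below the threshold already costs an iterated logarithm.

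## 1. Introduction

The results of genome-wide association studies (GWAS) are usually released as marginal effect estimates. Linkage disequilibrium (LD), the correlation among variants, must then be learned from a separate and much smaller reference panel. LDSC [2, 3] is the standard way of combining these two sources to estimate genetic variance and covariance.

Xue and Zhao [17], abbreviated XZ below, developed a fixed-effect theory of LDSC. Their basic model (XZ Condition 1) has Gaussian genotypes, LD blocks of bounded size, bounded eigenvalues and diverging sample sizes. Their main results, Theorems 3 and 6, establish asymptotic normality of univariate and cross-ancestry LDSC. Together these theorems use sixteen more conditions. Among them, the LD scores must be nearly orthogonal to a vector that depends on the unknown effects, and the panel size must be $\gg\sqrt p$. In the univariate case, $p$ must also be proportional to the GWAS sample size.

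Other work leaves these restrictions in place or changes the setting. Sun et al. [14] give alternative derivations of the LDSC variance and normal limit. Jiang et al. [9] and Azriel et al. [1] assume random effects; the latter allow non-Gaussian genotypes and study consistency. Weighting by the precision matrix is known to protect against LD-dependent effects [5, 8, 15, 16], but these methods use an accurate precision matrix or individual-level GWAS data. Li et al. [10] quantify the cost of a reference panel in sparse regression. To our knowledge, the panel size needed for inference under dense fixed effects has not been determined.

This paper makes two contributions. First, we obtain the normal limits of XZ under their Condition 1 alone, for estimators with different weights. The weights have to change, because without orthogonality LDSC can have the wrong sign. We also allow growing blocks or a panel of fixed size, and for bounded blocks we construct consistent standard errors. Second, we find the minimax risk as a function of the panel size. This replaces the requirement $\gg\sqrt p$ by the exact integers $q+8$ and $q+4$.

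Section 2 describes the model and the estimators. Sections 3 and 4 treat genetic variance and covariance, and Section 5 discusses limitations. Complete proofs are in the Supplementary Material that follows.

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm and $\|U\|_j=(E|U|^j)^{1/j}$. The notation $U=O_j(x)$ means $\|U\|_j\le Cx$. Throughout, $r=11/5$. The constants $c,C$ depend only on quantities declared fixed or bounded. A point mass counts as a normal law.

## 2. Precision-weighted estimators

### 2.1. Datasets and models

Two GWAS of sizes $n_\alpha,n_\beta$ follow the models
$$y_\alpha=X_\alpha\alpha+\epsilon_\alpha,\qquad y_\beta=X_\beta\beta+\epsilon_\beta,$$
with fixed effects $\alpha,\beta\in\mathbb R^p$. The reference panels are $Z_\alpha\in\mathbb R^{m_\alpha\times p}$ and $Z_\beta\in\mathbb R^{m_\beta\times p}$.

**Condition 1.**

(a) The four genotype matrices and the two error vectors are independent. The rows of $X_\alpha,Z_\alpha$ are i.i.d. $N(0,\Sigma_\alpha)$, and $\epsilon_\alpha\sim N(0,\sigma_{\epsilon_\alpha}^2I)$. The same holds for $\beta$. The eigenvalues of $\Sigma_\alpha,\Sigma_\beta$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$.

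(b) Both matrices are block diagonal for a known partition into $p_b$ blocks of sizes $q_k$. We put $q=\max_kq_k$.

A subscript $k$ denotes restriction to block $k$, and $\Omega_\alpha=\Sigma_\alpha^{-1}$. We drop the subscript $\alpha$ when only one trait is involved. Our estimators and standard errors are equivariant under rescaling of the traits, so we take both traits to have variance one. In particular, $|\alpha|^2,|\beta|^2\le\kappa$.

### 2.2. Definitions of genetic terms

As in XZ, the targets are $g_\alpha^2=|\alpha|^2$ and $g_{\alpha\beta}=\alpha^T\beta$. Dividing by $p$ gives their per-variant parameters. The summary data are
$$\hat a=X_\alpha^Ty_\alpha/n_\alpha,\quad \hat b=X_\beta^Ty_\beta/n_\beta,\quad t_\alpha=|y_\alpha|^2/n_\alpha^2,\quad t_\beta=|y_\beta|^2/n_\beta^2 .$$
The first two have means $a=\Sigma_\alpha\alpha$ and $b=\Sigma_\beta\beta$. The last two require only the sample variance of each trait, and they take the place of the LDSC intercept.

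The following example shows that orthogonality cannot be dropped for LDSC itself. Take blocks of size two with unit variances. Half have correlation $0$ and half have correlation $\rho\neq0$, and $\alpha$ is supported on the first half. The LD scores $\ell_j=\sum_i\Sigma_{ij}^2$ equal $1$ or $1+\rho^2$, and $E\hat a_j^2=(1+1/n)a_j^2+1/n$. The regression slope of $\hat a_j^2$ on the exact $\ell_j$ therefore has mean $-2(1+1/n)\rho^{-2}g_\alpha^2/p$, while its target is $g_\alpha^2/p$.

### 2.3. Estimators

Consider one block of size $q$ in a panel of size $m$, and suppress the block index. Put $W=Z^TZ$, $d=m-q$, and
$$\hat\Omega=(d-1)W^{-1},\qquad \hat Q=\hat\Omega^2-\frac{\hat\Omega^2+(\operatorname{tr}\hat\Omega)\hat\Omega}{d-1},\qquad \Delta=\hat\Omega-\Omega .$$
More generally, let $\partial_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial W_{ij}$. For a polynomial $P$ in the entries of a symmetric matrix, define
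$$\mathcal UP=(\det W)^{-(d-1)/2}\,P(2\partial)\,(\det W)^{(d-1)/2}.$$
The first lemma is a form of the classical Wishart identities [7, 11].

**Lemma 1.** If $P$ has degree at most $j$ and $d\ge2j\ge2$, then $E\,\mathcal UP=P(\Omega)$. Applied entrywise to $\Omega$ and $\Omega^2$, the operator $\mathcal U$ gives $\hat\Omega$ and $\hat Q$. Moreover,
$$\mathcal UP=P(\hat\Omega)+(d-1)^{-1}P_1(\hat\Omega),$$
where $P_1$ has degree at most $j$. For fixed $q$ and $j$, the linear map $P\mapsto P_1$ is bounded uniformly in $d$.

**Lemma 2.** Assume Condition 1. Let $x,u$ be unit vectors, and let $d\ge\max(4,\eta m)$ for a fixed $\eta>0$.

(a) We have $u^T\Delta x=O_r(m^{-1/2})$, $|\Delta x|=O_r(\sqrt{q/m})$ and
$$\operatorname{Cov}(\hat\Omega x)=\frac{(d+1)\Omega xx^T\Omega+(d-1)(x^T\Omega x)\Omega}{d(d-3)}.$$
If $m\to\infty$, every subsequential weak limit of $\sqrt m\,u^T\Delta x$ is normal.

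(b) If also $d\ge8$, the two bounds in (a) hold in $L^{2r}$, and
$$x^T(\hat Q-\Omega^2)x=2x^T\Omega\Delta x+O_r(\sqrt q/m),\qquad u^T(\hat Q-\Omega^2)x=O_r(m^{-1/2}).$$
In addition, $\operatorname{Var}(x^T\hat Qx)\ge8|\Omega x|^4/m$.

Our estimators are
$$\hat g_\alpha^2=\sum_k\big(\hat a_k^T\hat Q_{\alpha,k}\hat a_k-t_\alpha\operatorname{tr}\hat\Omega_{\alpha,k}\big),\qquad 
\hat g_{\alpha\beta}=\sum_k\hat a_k^T\hat\Omega_{\alpha,k}\hat\Omega_{\beta,k}\hat b_k. \tag{1}$$
Their *oracle* versions use the true $\Omega$ and $\Omega^2$, and are moment estimators of the kind studied in [5, 15]. Blockwise estimation of a related Mahalanobis functional appears in [6].

## 3. Univariate inference

The contribution of block $k$ to the variance is measured by
$$w_k^2=\frac{q_k}{n^2}+\frac{|\alpha_k|^2}{n}+\frac{|\alpha_k|^4}{m},\qquad w^2=\sum_kw_k^2 .$$

**Condition 2.** We have $n\to\infty$, $q/p\to0$, $m-q\ge\max(8,\eta m)$ for a fixed $\eta>0$, and
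$$\max_k\frac{q_k}{m}\,\frac{w_k^2}{w^2}\to0. \tag{2}$$

If $q/m\to0$, then (2) holds for every $\alpha$, including $\alpha=0$ and a single causal variant. If no block dominates, that is, $\max_kw_k/w\to0$, then (2) holds even when $m$ is fixed or proportional to $q$.

For the standard error, define the following polynomials in a matrix variable $S$:
$$P_k(S)=\hat a_k^TS^2\hat a_k-t\operatorname{tr}S,\qquad J_k(S)=4t\,\hat a_k^TS^3\hat a_k-2t^2\operatorname{tr}S^2 .$$
With $\mathcal U$ computed from block $k$ of the panel, put
$$H_k=\mathcal UJ_k+(\mathcal UP_k)^2-\mathcal U(P_k^2),\qquad \hat\zeta_\alpha^2=\frac4n(\hat g_\alpha^2)^2+\sum_kH_k. \tag{3}$$

**Theorem 1.** Under Conditions 1 and 2,
$$\frac{\hat g_\alpha^2-g_\alpha^2}{\zeta_\alpha}\xrightarrow{d}N(0,1),$$
where $\zeta_\alpha^2=\operatorname{Var}(\hat g_\alpha^2)\asymp w^2$. More precisely,
$$\zeta_\alpha^2=\frac4n(\alpha^T\Omega\alpha+g_\alpha^4)+\frac2{n^2}\operatorname{tr}\Omega^2+E\operatorname{Var}(\hat g_\alpha^2\mid\hat a,t)+o(w^2). \tag{4}$$
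If $q$ is bounded, then also $\hat\zeta_\alpha^2/\zeta_\alpha^2\to1$ in probability.

**Remark 1.** XZ Condition 1 alone implies all the hypotheses of Theorem 1. Under the full hypotheses of their Theorem 3, we have $p\asymp n$ and $\sum_k|\alpha_k|^4/m=o(1/n)$. Then $\zeta_\alpha\asymp n^{-1/2}$, which is also the rate of LDSC on this scale.

*Proof sketch of Theorem 1.* The genome-wide dependence among the summary statistics is carried by two scalar random variables. After linearizing them, we are left with independent block terms. Small terms obey a Lyapunov bound, and large terms are individually close to normal by Lemma 2. The full proof is in Sections S3 and S4. ∎

We next show that the number 8 cannot be lowered by any method.

**Condition 3.** All blocks have the same fixed size $q\ge3$. For each GWAS and panel involved, $m\ge q$ and $p\le Kn$, with $K$ fixed.

For an integer $1\le N\le p_b$, let $\Theta(N)$ consist of the pairs $(\Sigma,\alpha)$ allowed by Condition 1 for which
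$$\Sigma_{jj}=1\ \text{ for all } j,\qquad \alpha^T\Sigma\alpha\le\tfrac12,\qquad \sum_k|\alpha_k|^4\le\frac1N .$$
Thus $N$ is the effective number of blocks that carry signal. The unit diagonal is the normalization used by XZ. For $j=1,2$ and $d\ge0$, define
$$\Lambda_j(d)=\sum_{l=1}^{\lceil\log(eN)\rceil}l^{\,2j-(d+3)/2}.$$
As $N\to\infty$,
$$\Lambda_j(d)\asymp\begin{cases}(\log N)^{(4j-1-d)/2},&d\le4j-2,\\ \log\log N,&d=4j-1,\\ 1,&d\ge4j.\end{cases}$$

**Theorem 2.** Under Conditions 1 and 3,
$$\inf_{\tilde g}\sup_{\Theta(N)}E(\tilde g-g_\alpha^2)^2\asymp\frac1n+\frac{\Lambda_2(m-q)}{mN},$$
where the infimum is over all functions of $(\hat a,t,Z)$. The constants depend only on $q,\kappa,K$. For $m\ge q+8$, the estimator $\hat g_\alpha^2$ attains this rate. The lower bound also holds in probability: for every estimator there is a point of $\Theta(N)$ at which, with probability at least $1/4$, the squared error is at least $c$ times the displayed rate.

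A smaller panel cannot reduce the minimax risk, so the lower bound for $m=q$ also applies when $m<q$. Hence, in the polygenic regime $N\asymp p\asymp n$, **root-$n$ estimation is possible if and only if $m\ge q+8$.**

*Proof sketch of Theorem 2.* Below the threshold, we reduce the estimation of $\Omega^2$ to scalar chi-square problems and apply a Fourier cutoff. For the lower bound, we choose a prior on the effects that hides $\Sigma$ from the summary statistics. We then perturb $\Sigma$ along a $(q-1)$-dimensional family of matrices with zero diagonal. Averaging over this family costs the panel exactly $q-1$ degrees of freedom. The full proof is in Sections S5 and S6. ∎

## 4. Bivariate inference

The matrices $\Sigma_\alpha$ and $\Sigma_\beta$ may differ. In the bivariate setting we put $m=\min(m_\alpha,m_\beta)$, $n=\min(n_\alpha,n_\beta)$ and
$$w_k^2=\frac{q_k}{n_\alpha n_\beta}+\frac{|\beta_k|^2}{n_\alpha}+\frac{|\alpha_k|^2}{n_\beta}+\frac{|\alpha_k|^2|\beta_k|^2}{m},\qquad w^2=\sum_kw_k^2 .$$

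**Condition 4.** With these definitions, Condition 2 holds with 8 replaced by 4.

Define $H_k$ as in (3), now from
$$P_k(S,S')=\hat a_k^TSS'\hat b_k,$$
$$J_k(S,S')=t_\alpha\hat b_k^TS'SS'\hat b_k+t_\beta\hat a_k^TSS'S\hat a_k-t_\alpha t_\beta\operatorname{tr}(SS').$$
Here $\mathcal U$ acts on $S$ through the first panel and on $S'$ through the second. Put
$$\hat\zeta_{\alpha\beta}^2=(n_\alpha^{-1}+n_\beta^{-1})\hat g_{\alpha\beta}^2+\sum_kH_k.$$
Let $V_\alpha$ be the covariance matrix of the vector with blocks $\hat\Omega_{\alpha,k}\hat a_k$, and define $V_\beta$ likewise.

**Theorem 3.** Under Conditions 1 and 4,
$$\frac{\hat g_{\alpha\beta}-g_{\alpha\beta}}{\zeta_{\alpha\beta}}\xrightarrow{d}N(0,1),\qquad 
\zeta_{\alpha\beta}^2=\beta^TV_\alpha\beta+\alpha^TV_\beta\alpha+\operatorname{tr}(V_\alpha V_\beta)\asymp w^2 .$$
If $q$ is bounded, then also $\hat\zeta_{\alpha\beta}^2/\zeta_{\alpha\beta}^2\to1$ in probability.

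Again XZ Condition 1 implies all the hypotheses. The next theorem shows that the penalties for two undersized panels multiply.

**Theorem 4.** Under Conditions 1 and 3,
$$\inf_{\tilde g}\sup_{\Theta(N)\times\Theta(N)}E(\tilde g-g_{\alpha\beta})^2\asymp\frac1{n_\alpha}+\frac1{n_\beta}+\frac{\Lambda_1(m_\alpha-q)\,\Lambda_1(m_\beta-q)}{mN},$$
where the infimum is over all functions of the summary data and both panels. For $m\ge q+4$, the estimator $\hat g_{\alpha\beta}$ attains this rate. The lower bound holds in probability as in Theorem 2.

Thus, when $N\asymp n_\alpha\asymp n_\beta$, **root-$n$ estimation is possible if and only if each panel has at least $q+4$ individuals.** Theorems 3 and 4 are proved alongside their univariate counterparts.

## 5. Discussion

Under polygenic fixed effects, the required panel size is set by the size of the LD blocks and not by the number of variants.

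The results have several limitations.

- We keep the Gaussian genotypes, known blocks and nonoverlapping studies of XZ's main theorems. Lemma 1 relies on normality, so we do not claim the exact thresholds for discrete genotypes.
- The constants depend on $\kappa$. LDSC may have smaller variance when its orthogonality condition holds and LD is nearly singular.
- The standard errors are proved consistent only for bounded blocks.
- The minimax results concern fixed $q\ge3$ and $p=O(n)$. For $m<q$ we give only a lower bound.
- We have not assessed finite-sample performance numerically.

# Supplementary Material

We use three standard facts.

**(F1)** [12] Suppose an $m\times q$ matrix, $m\ge q$, has i.i.d. $N(0,\Sigma)$ rows, and one column is regressed on $i$ others. The residual sum of squares is $\chi^2_{m-i}$ times the conditional variance. It is independent of the regressors and of the fitted coefficients. In particular, $1/(x^TW^{-1}x)\sim\chi^2_{d+1}/(x^T\Omega x)$.

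**(F2)** For independent centered $U_k$, we have $\|\sum U_k\|_r^2\le C\sum\|U_k\|_r^2$ (Marcinkiewicz–Zygmund) and $E|\sum U_k|^{r/2}\le2\sum E|U_k|^{r/2}$ (von Bahr–Esseen).

**(F3)** (Bernstein) A polynomial of degree at most $D$ that is bounded by 1 on $[-1,1]$ is bounded by $(|z|+\sqrt{1+|z|^2})^D\le e^{D|z|}$ at each $z\in\mathbb C$.

## S1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The density of $W$ is proportional to $(\det W)^\gamma e^{-\operatorname{tr}(\Omega W)/2}$, where $\gamma=(d-1)/2\ge j-1/2$. A derivative of order $i$ of $(\det W)^\gamma$ is $(\det W)^{\gamma-i}$ times a polynomial. It vanishes on the boundary of the positive definite cone if $i<j$. It is integrable against the exponential if $i\le j$, because $\gamma-i>-1$. We may therefore integrate by parts $j$ times without boundary terms. Since
$$P(-2\partial)e^{-\operatorname{tr}(\Omega W)/2}=P(\Omega)e^{-\operatorname{tr}(\Omega W)/2},$$
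unbiasedness follows. The other claims follow by iterating
$$2\partial_{ij}(\det W)^\gamma=\hat\Omega_{ij}(\det W)^\gamma,\qquad 2\partial_{ij}\hat\Omega_{kl}=-\frac{\hat\Omega_{ik}\hat\Omega_{jl}+\hat\Omega_{il}\hat\Omega_{jk}}{d-1}.\qquad∎$$

*Proof of Lemma 2.* First let $\Sigma=I$. The first column of $W^{-1}$ is $R^{-1}(1,-\hat c^T)^T$. Here $R\sim\chi^2_{d+1}$ and $\hat c$ are the residual sum of squares and the coefficients from regressing the first column of $Z$ on the rest. Given the rest, $\hat c\sim N(0,W_{22}^{-1})$. Applying (F1) to each linear form in $\hat c$ shows that $\hat c$ has the law of a standard normal vector divided by an independent $\sqrt{R'}$, where $R'\sim\chi^2_{d+2}$.

For general $\Sigma$ and $x$, put $\theta=x^T\Omega x$. Whitening and rotating give
$$\Delta x\overset d=(F-1)\Omega x+G\sqrt{\frac{\theta}{d-1}}\,z,\qquad F=\frac{d-1}R,\quad G=F\sqrt{\frac{d-1}{R'}}, \tag{S1}$$
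where $z\sim N(0,\Omega-\Omega xx^T\Omega/\theta)$ and $R,R',z$ are independent.

The moment $ER^{-j}$ is finite for $j<(d+1)/2$. Hence $F-1$ and $G-1$ are $O_r(d^{-1/2})$ for $d\ge4$, and $O_{2r}(d^{-1/2})$ for $d\ge8$. Also
$$EF=1,\qquad \operatorname{Var}F=\frac2{d-3},\qquad EG^2=\frac{(d-1)^2}{d(d-3)}.$$
As $d\to\infty$, we have $\sqrt d(F-1)\Rightarrow N(0,2)$ and $G\to1$ in probability. This proves (a) and its $L^{2r}$ version.

Now let $d\ge8$. Square (S1) and use $|z|^2=\operatorname{tr}\Omega+O_r(\sqrt q)$ and $q\le Cd$. This gives
$$|\Delta x|^2=\frac{\theta\operatorname{tr}\Omega}{d-1}+O_r(\sqrt q/m).$$
Summing diagonal entries gives $\operatorname{tr}\Delta=O_{2r}(q/\sqrt m)$. By Hölder's inequality,
$$\frac{|\hat\Omega x|^2+(\operatorname{tr}\hat\Omega)\,x^T\hat\Omega x}{d-1}=\frac{\theta\operatorname{tr}\Omega}{d-1}+O_r(\sqrt q/m).$$
The difference of the two left sides is $x^T(\hat Q-\Omega^2)x-2x^T\Omega\Delta x$, which proves the expansion. Polarization gives the bilinear bound.

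Finally, consider the submodel $\Sigma+\varepsilon xx^T/\theta$. Its Fisher information at $\varepsilon=0$ is $m/2$, and in it $x^T\hat Qx$ has mean $|\Omega x|^2/(1+\varepsilon)^2$. The Cramér–Rao inequality gives the variance bound. ∎

## S2. Two auxiliary results

Let $s=nt\sim\chi_n^2/n$ and $h=\alpha^T\Sigma\alpha\le1$. Given $y_i$, row $i$ of $X$ is $N(ay_i,\Sigma-aa^T)$. Therefore
$$\hat a\mid s\sim N\big(sa,\ (s/n)(\Sigma-aa^T)\big). \tag{S2}$$
Put $\varrho=1/(1+\sqrt{1-h})$, so that $2\varrho-\varrho^2h=1$. By (S2) we may take
$$\hat a=\sqrt s\,(\lambda a+e),\qquad \lambda=\sqrt s-\varrho\,\alpha^Te, \tag{S3}$$
where $e\sim N(0,\Sigma/n)$ is independent of $s$ and of the panel. For every fixed $j$, both $s-1$ and $\lambda-1$ are $O_j(n^{-1/2})$, and
$$\sqrt s\,\lambda=1+\xi+O_j(1/n),\qquad \xi=s-1-\varrho\,\alpha^Te. \tag{S4}$$
For the second GWAS we write $f$ in place of $e$.

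**Lemma S1.** In each row of a triangular array, let the $U_k$ be independent and centered, with $\sum\operatorname{Var}U_k=1$ and $\sum\|U_k\|_r^2\le C$. Suppose that, for every choice of one index per row, all subsequential weak limits of $U_k$ are normal. Then $\sum U_k\Rightarrow N(0,1)$.

*Proof.* Fix $x\in\mathbb R$ and put $\varepsilon_k=|Ee^{ixU_k}-e^{-x^2\operatorname{Var}(U_k)/2}|$. Taylor's formula gives $\varepsilon_k\le C\|U_k\|_r^r$. The $U_k^2$ are uniformly integrable, so the hypothesis gives $\max_k\varepsilon_k\to0$. Splitting the indices according to whether $\|U_k\|_r\le\delta$ yields
$$\sum_k\varepsilon_k\le C\delta^{r-2}+C\delta^{-2}\max_k\varepsilon_k.$$
Thus $\sum\varepsilon_k\to0$, and the characteristic function of the sum converges to $e^{-x^2/2}$. ∎

## S3. Asymptotic normality in Theorems 1 and 3

From now on $g$, $\hat g$ and $\zeta^2$ denote the relevant target, its estimator in (1), and the variance of that estimator.

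### The univariate case

*Step 1: expansion.* Put
$$A_k=a_k^T(\hat Q_k-\Omega_k^2)a_k,\quad B_k=2a_k^T\hat Q_ke_k,\quad D_k=e_k^T\hat Q_ke_k-\operatorname{tr}\hat\Omega_k/n .$$
These triples are centered by Lemma 1 and independent across $k$. Applying Lemma 2 conditionally on $e$ gives
$$\begin{aligned}
A_k&=2\alpha_k^T\Delta_ka_k+O_r(|\alpha_k|^2\sqrt{q_k}/m)=O_r(|\alpha_k|^2/\sqrt m),\\
B_k&=2\alpha_k^T\Omega_ke_k+O_r\big(|\alpha_k|\sqrt{q_k/(nm)}\big)=O_r(|\alpha_k|/\sqrt n),\\
D_k&=e_k^T\Omega_k^2e_k-\operatorname{tr}\Omega_k/n+O_r\big(q_k/(n\sqrt m)\big)=O_r(\sqrt{q_k}/n).
\end{aligned} \tag{S5}$$
By (F2), their sums $A,B,D$ are $O_r(w)$. By (S3),
$$\hat g=s\lambda^2(g+A)+s\lambda B+sD.$$
Since $g/\sqrt n\le Cw$, (S4) and Hölder's inequality give
$$\hat g-g=M+O_2(w/\sqrt n),\qquad M=2g\xi+A+B+D. \tag{S6}$$

*Step 2: variance.* We have
$$E(M\mid s,e)=2g(s-1)+2(\Omega\alpha-g\varrho\alpha)^Te+(e^T\Omega^2e-\operatorname{tr}\Omega/n).$$
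The three terms are uncorrelated, with total variance
$$\zeta_0^2=\frac4n(\alpha^T\Omega\alpha+g^2)+\frac2{n^2}\operatorname{tr}\Omega^2\asymp\frac{|\alpha|^2}n+\frac p{n^2}.$$
Thus $\|M\|_2\ge\zeta_0$. By (S5), $\|M-A\|_2\le C\zeta_0$, so $\|A\|_2\le C\|M\|_2$. Lemma 2(b) gives $\|A\|_2^2\ge8\sum|\alpha_k|^4/m$. Hence $\|M\|_2\asymp w$ and $\zeta/\|M\|_2\to1$. Conditioning (S6) on $(s,e)$ and using the law of total variance gives (4).

*Step 3: normality.* Write $M=2g(s-1)+\sum_kU_k$, where
$$U_k=A_k+B_k+D_k-2g\varrho\,\alpha_k^Te_k.$$
All the summands are independent, and their squared $L^r$ norms add up to $O(w^2)$. The subsequential limits of $2g(s-1)/w$ are normal by the central limit theorem. By (S5),
$$U_k=2(\Omega_k\alpha_k-g\varrho\alpha_k)^Te_k+2\alpha_k^T\Delta_ka_k+O_r\big(w\sqrt{q/p}+w_k\sqrt{q_k/m}\big). \tag{S7}$$
The remainder is $o(w)$ uniformly in $k$. The first term is Gaussian and independent of the second.

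Along a subsequence with bounded $m$, the second term is $O_r(w_k)$, and $w_k=o(w)$ by (2). Along a subsequence with $m\to\infty$, its limits after division by $w$ are normal by Lemma 2(a). Lemma S1 now gives $M/\|M\|_2\Rightarrow N(0,1)$, and (S6) completes the proof.

### The bivariate case

The estimator is the inner product of two independent vectors with means $\alpha$ and $\beta$. This gives the formula for $\zeta^2$. We have $\operatorname{Cov}(\hat a)=(\Sigma_\alpha+aa^T)/n_\alpha$. Conditioning on $\hat a$ and using Lemma 2(a) therefore gives
$$V_\alpha\succeq c\bigoplus_k\big(n_\alpha^{-1}+|\alpha_k|^2/m_\alpha\big)I_{q_k}.$$
The same holds for $V_\beta$, so $\zeta^2\ge cw^2$.

Let $\hat S_k=\hat\Omega_{\alpha,k}\hat\Omega_{\beta,k}$ and $S_k=E\hat S_k=\Omega_{\alpha,k}\Omega_{\beta,k}$. For unit vectors $x,u$,
$$x^T(\hat S_k-S_k)u=x^T\Delta_{\alpha,k}\Omega_{\beta,k}u+x^T\Omega_{\alpha,k}\Delta_{\beta,k}u+(\Delta_{\alpha,k}x)^T\Delta_{\beta,k}u .$$
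Conditioning on the first panel and applying Lemma 2(a) twice shows that the last term is $O_r(\sqrt{q_k}/m)$. The whole expression is $O_r(m^{-1/2})$. Put
$$A_k=a_k^T(\hat S_k-S_k)b_k,\quad B_k=e_k^T\hat S_kb_k+a_k^T\hat S_kf_k,\quad D_k=e_k^T\hat S_kf_k .$$
Conditioning on $(e,f)$ gives, with errors $O_r(w_k\sqrt{q_k/m})$,
$$A_k\approx\beta_k^T\Delta_{\alpha,k}a_k+\alpha_k^T\Delta_{\beta,k}b_k,\quad B_k\approx\beta_k^T\Omega_{\alpha,k}e_k+\alpha_k^T\Omega_{\beta,k}f_k,\quad D_k\approx e_k^TS_kf_k .$$
Every term here is $O_r(w_k)$, and $e_k^TS_kf_k=O_r(w\sqrt{q/p})$. Also $|g|/\sqrt n\le Cw$. Hence (S3) and (S4) give the expansion (S6) with
$$M=g(\xi_\alpha+\xi_\beta)+A+B+D.$$
In particular, $\zeta\asymp w$ and $\zeta/\|M\|_2\to1$.

Now $M$ is the sum of $g(s_\alpha-1)$, $g(s_\beta-1)$ and one term per block. These summands are independent, and their squared $L^r$ norms add up to $O(w^2)$. Up to the remainder in (S7), each block term is a Gaussian linear form in $(e_k,f_k)$ plus the two independent panel terms that approximate $A_k$. Step 3 therefore applies and proves normality.

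For later use, the variance of $E(M\mid s_\alpha,s_\beta,e,f)$ is
$$\zeta_0^2=\frac{\beta^T\Omega_\alpha\beta+g^2}{n_\alpha}+\frac{\alpha^T\Omega_\beta\alpha+g^2}{n_\beta}+\frac{\operatorname{tr}(\Omega_\alpha\Omega_\beta)}{n_\alpha n_\beta}.\qquad∎$$

## S4. Standard errors in Theorems 1 and 3

We treat both cases together, with $q$ bounded. Let $\iota=4/n$ in the univariate case and $\iota=n_\alpha^{-1}+n_\beta^{-1}$ in the bivariate case. Since $\hat g-g=O_p(w)$ and $\iota g^2\le Cw^2$, we have $\iota\hat g^2=\iota g^2+o_p(w^2)$.

Put $\hat v_k=(\mathcal UP_k)^2-\mathcal U(P_k^2)$. By Lemma 1, given the summary data, $\hat v_k$ is unbiased for the variance of $\mathcal UP_k$. The panel blocks are independent and $\hat g=\sum\mathcal UP_k$. Hence
$$\zeta^2=\zeta_0^2+E\sum_k\hat v_k+o(w^2). \tag{S8}$$

By the last part of Lemma 1, $m\hat v_k$ is a quadratic form in the coefficients of $P_k$. Its entries are polynomials with bounded coefficients. They have degree at most four in $\hat\Omega_k$ or, in the bivariate case, at most two in each of two independent matrices. By Lemma 2 they are bounded in $L^{r/2}$. The same is true of the image under $\mathcal U$ of each monomial of $J_k$.

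Substitute (S3) and take out the factors $s$ and $\lambda$. In the coefficients of $P_k$, the part $a_ka_k^T$ or $a_kb_k^T$ is $O(\sqrt m\,w_k)$. Every other part is $O_j(w_k)$ for all $j$. Every part of the coefficients of $J_k$ is $O_j(w_k^2)$. Thus $\hat v_k$ and $\mathcal UJ_k$ are sums of boundedly many terms, each a monomial in the variables $s,\lambda$ times a variable that is $O_{r/2}(w_k^2)$.

Let a superscript $0$ indicate that all these monomials are replaced by 1. By Hölder's inequality, this changes $\sum\hat v_k$ and $\sum\mathcal UJ_k$ by $o(w^2)$ in $L^1$. Lemma 1 and $Ee_ke_k^T=\Sigma_k/n$ give $E\sum\mathcal UJ_k^0=\zeta_0^2-\iota g^2$. By (S8), it remains to show that
$$\sum_k(H_k^0-EH_k^0)=o_p(w^2).$$

The $H_k^0$ are independent. Fix $\delta>0$. By (F2), the sum over blocks with $w_k\le\delta w$ has absolute moment of order $r/2$ at most $C\delta^{r-2}w^r$.

There are at most $\delta^{-2}$ other blocks. Along any subsequence on which one exists, (2) forces $m\to\infty$. Its estimated precision matrices are then consistent. The terms of $H_k^0$ that contain $e_k$ or $f_k$ are $O_p(w^2/\sqrt m+w^2/\sqrt p)$. The remaining terms form a polynomial in the estimated precision matrices with deterministic coefficients of size $O(w^2)$. So $H_k^0/w^2$ differs from a deterministic sequence by $o_p(1)$. Uniform integrability gives $H_k^0-EH_k^0=o_p(w^2)$. Letting $\delta\downarrow0$ completes the proof. ∎

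## S5. Upper bounds in Theorems 2 and 4

**Lemma S2.** For fixed $q$ and any $d\ge0$, one panel block yields estimators $\check\Omega$ of $\Omega$ and $\check Q$ of $\Omega^2$ whose biases have norm at most $C/(mN)$, and
$$E\|\check\Omega-\Omega\|^2\le C\Lambda_1(d)/m,\qquad E\|\check Q-\Omega^2\|^2\le C\Lambda_2(d)/m .$$

*Proof.* By Lemmas 1 and 2 we may take $\check\Omega=\hat\Omega$ if $d\ge4$, and $\check Q=\hat Q$ if $d\ge8$. In the remaining cases $m$ is bounded. We use a Fourier cutoff, a standard device in mixture problems [18].

Let $R\sim\chi^2_\nu/\theta$ with $\theta\in[1/\kappa,\kappa]$. Write $R=|Y|^2$, where $Y\sim N(0,I_\nu/\theta)$. By scaling, for $j=1,2$ there is a constant $c_{j\nu}$ such that
$$\theta^j=c_{j\nu}\int_{\mathbb R^\nu}|\omega|^{2j-\nu}e^{-|\omega|^2/(2\theta)}\,d\omega.$$
Define
$$\psi_j(R)=c_{j\nu}\int_{|\omega|^2\le L}|\omega|^{2j-\nu}\cos(\omega^TY)\,d\omega,\qquad L=4\kappa\log(eN).$$
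By rotation invariance, this depends on $Y$ only through $R$. Its bias for $\theta^j$ is at most $Ce^{-L/(4\kappa)}\le C/N$. The part of the integral over $|\omega|\le1$ is bounded. For the rest, use the bounded density of $Y$ and Plancherel's theorem. This gives
$$E\psi_j(R)^2\le C+C\int_1^Lx^{2j-1-\nu/2}\,dx\le C\Lambda_j(\nu-1).$$

By (F1), for each unit vector $x$ this estimates $\theta(x)^j$, where $\theta(x)=x^T\Omega x$, with second moment $O(\Lambda_j(d))$. Polarization yields $\check\Omega$.

For $\check Q$, expand $x^T\Omega^2x$ in an orthonormal basis containing $x$. It then suffices to estimate $(x^T\Omega u)^2$ for orthonormal $x,u$. We use the identity
$$3(x^T\Omega u)^2=\theta\Big(\frac{x+u}{\sqrt2}\Big)^2+\theta\Big(\frac{x-u}{\sqrt2}\Big)^2-\frac{\theta(x)^2+\theta(u)^2}2-\theta(x)\theta',$$
where $\theta'=\theta(u)-(x^T\Omega u)^2/\theta(x)\in[1/\kappa,\kappa]$.

Only the last product is new. Complete $x,u$ to an orthonormal basis. Regress coordinate $x$ on all the others, and regress coordinate $u$ on all the others except $x$. By (F1), the residual sums of squares $R_1\sim\chi^2_{d+1}/\theta(x)$ and $R_2\sim\chi^2_{d+2}/\theta'$ are independent. So $\psi_1(R_1)\psi_1(R_2)$ has bias $O(1/N)$ and second moment at most $C\Lambda_1(d)\Lambda_1(d+1)$.

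This product is bounded if $d\ge4$. If $d\le3$, it is at most $CL^{(5-d)/2}\cdot L\le C\Lambda_2(d)$. Polarization yields $\check Q$. ∎

Use $\check\Omega,\check Q$ in (1), and call the result $\check g$. Let $g^{\rm or}$ be the oracle estimator. The expansions of Section S3 without the panel terms give
$$E(g^{\rm or}-g)^2\le C(1/n+p/n^2)\le C/n .$$
By (S3) and $N\le p\le Kn$, we have on $\Theta(N)$
$$E\sum_k(|\hat a_k|^2+t)^2\le C(1/N+p/n^2)\le C/N,\qquad E(|\hat a|^2+pt)^2\le C .$$
Given the summary data, $\check g-g^{\rm or}$ is a sum of independent block terms. Splitting into conditional variance and squared bias gives
$$E(\check g-g^{\rm or})^2\le\frac{C\Lambda_2(d)}{mN}+\frac C{(mN)^2}.$$
This proves the upper bound in Theorem 2.

For Theorem 4, the product $\check\Omega_{\alpha,k}\check\Omega_{\beta,k}$ has bias $O(1/(mN))$. By independence, its mean squared error is $O(\Lambda_1(m_\alpha-q)\Lambda_1(m_\beta-q)/m)$. Cauchy–Schwarz gives $E\sum_k|\hat a_k|^2|\hat b_k|^2\le C/N$ and $E|\hat a|^2|\hat b|^2\le C$. The same decomposition finishes the proof. ∎

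## S6. Lower bounds in Theorems 2 and 4

Priors with prescribed moments are a standard tool [4]. The use of a signed measure under joint total variation and chi-square constraints follows [13].

### S6.1. Perturbations with zero diagonal

For a unit vector $v$ near $v_0=q^{-1/2}(1,\dots,1)^T$, let $T_v$ have zero diagonal and off-diagonal entries
$$(T_v)_{ij}=\frac{v_i^2+v_j^2-1/(q-1)}{(q-2)v_iv_j}.$$
Direct summation gives $T_vv=v$. The other eigenvalues of $T_{v_0}$ equal $-1/(q-1)$. Since $q\ge3$, continuity lets us fix a spherical cap around $v_0$ such that, for all $v,v'$ in it:

- $v^Tv'>0$;
- the eigenvalues of $T_v$ on $v^\perp$ have modulus at most $3/4$;
- $T_vT_{v'}$ has one eigenvalue $\lambda_1$ of modulus at least $3/4$, and the rest have modulus at most $1/2$.

We claim that
$$|\lambda_1|\le\|T_vT_{v'}\|\le e^{-c|v-v'|^2}. \tag{S9}$$
Let $P_v=I-vv^T$. For all $x$, we have $|T_vx|^2\le|x|^2-\frac7{16}|P_vx|^2$ and $|P_vT_vx|\le|P_vx|$. Take a unit vector $x$ and put $u=T_{v'}x$. Then
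$$|T_vu|^2\le1-\tfrac7{16}\big(|P_vu|^2+|P_{v'}u|^2\big)\le1-\tfrac7{16}(1-v^Tv')|u|^2 .$$
Since $|u|\ge|T_vu|$ and $1-v^Tv'=|v-v'|^2/2$, the claim follows.

Let $v$ be uniform on the cap and put $\bar V=Evv^T$. Then $\operatorname{tr}\bar V=1$ and $\operatorname{tr}\bar V^2\ge1/q$. Let $\phi_\Sigma$ be the density of one panel block. For a signed measure $\mu$ on covariance matrices, write $\|\mu\|$ for its total variation norm, and put
$$\chi(\mu)^2=\int\Big(\int\phi_\Sigma\,d\mu(\Sigma)\Big)^2\Big/\phi_I .$$

**Lemma S3.** Let $j\in\{1,2\}$ and $0\le d<4j$. For all large $N$ there is a signed measure $\mu$ of total mass zero, supported on correlation matrices with eigenvalues in $[1/\kappa,\kappa]$, such that
$$\|\mu\|\le N^{1/4},\qquad\chi(\mu)\le C,\qquad\int\Sigma^{-i}\,d\mu=\Gamma_i\bar V+O(1)\quad(i=1,2).$$
Here $0\le\Gamma_1\le\Gamma_2$ and $\Gamma_j\ge c\sqrt{\Lambda_j(d)}$.

*Proof.* Put $x_0=\min(1/4,1-1/\kappa)$. Choose a positive integer $B$ with $eBx_0^{B/2-1}\le1/2$. Let $L=\lfloor c_1\log N\rfloor$ for a small constant $c_1$, and put
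$$S=\sum_{l=1}^Ll^{\,2j-(d+3)/2}\asymp\Lambda_j(d),\qquad u_l=(-1)^l\,l^{\,j-(d+1)/2}S^{-1/2}\quad(1\le l\le L).$$

On polynomials of degree at most $BL$, consider the linear functional that sends $x^l$ to $u_l$ for $1\le l\le L$ and all other monomials to zero. Suppose such a polynomial is bounded by 1 on $[-x_0,x_0]$. By (F3) and Cauchy's estimate on $|z|=x_0/B$, its coefficients of order at most $L$ are bounded by $(eB/x_0)^L$. Since $|u_l|\le l^{3/2}$, the functional has norm at most $L^3(eB/x_0)^L$. This is at most $N^{1/4}$ if $c_1$ is small and $N$ is large.

By the Hahn–Banach and Riesz theorems, the functional is represented by a signed measure on $[-x_0,x_0]$ with the same norm. Denote all its moments by $u_l$. For $l>BL$,
$$|u_l|\le L^3(eB/x_0)^Lx_0^{BL/2}2^{-l}\le C2^{-l}.$$

Take the product of this measure with the uniform law on the cap. Let $\mu$ be its image under $(x,v)\mapsto I+xT_v$. Then $\mu$ has the required support, total mass and norm. We have
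$$(I+xT_v)^{-i}=\sum_{l\ge0}(l+1)^{i-1}(-x)^lT_v^l,\qquad ET_v^l=\bar V+O((3/4)^l).$$
This gives the formula for $\int\Sigma^{-i}d\mu$ with $\Gamma_i=\sum_{l\le L}(l+1)^{i-1}|u_l|$. In particular, $\Gamma_j\ge\sqrt S$.

It remains to bound $\chi(\mu)$. A Gaussian integral gives
$$\int\phi_{I+xT_v}\,\phi_{I+x'T_{v'}}/\phi_I=\det(I-xx'T_vT_{v'})^{-m/2}.$$
Hence $\chi(\mu)^2=\sum_{l\ge1}\rho_lu_l^2$, where $\rho_l$ is the coefficient of $z^l$ in $E\det(I-zT_vT_{v'})^{-m/2}$, with $v,v'$ independent and uniform on the cap.

For given $v,v'$, the modulus of this coefficient is at most the corresponding coefficient of
$$(1-|\lambda_1|z)^{-m/2}(1-z/2)^{-m(q-1)/2}.$$
Because $|\lambda_1|\ge3/4$, that is at most $C|\lambda_1|^l\,l^{m/2-1}$. The cap has dimension $q-1$, so (S9) gives $E|\lambda_1|^l\le Cl^{-(q-1)/2}$. Therefore $|\rho_l|\le Cl^{(d-1)/2}$. Finally, $\sum_{l\le L}l^{(d-1)/2}u_l^2=1$, and the terms with $l>BL$ have a bounded sum. ∎

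### S6.2. Two-point bounds

Let $u\in\mathbb R^p$ equal $v_0/\sqrt N$ on $N$ blocks and zero elsewhere. Start from $\Sigma=I$ and $\alpha=u/2$. We compare this point with two alternatives in $\Theta(N)$. We use the fact that, for Gaussian laws with equal means and covariances bounded below, the Kullback–Leibler (KL) divergence is at most $C$ times the squared Frobenius distance between the covariances.

First, multiply $\alpha$ by $1-c/\sqrt n$. The KL divergence for the entire GWAS is $O(c^2)$, and the target changes by order $c/\sqrt n$.

Second, keep $a=u/2$ and put $\Sigma_k=I+\varepsilon T_{v_0}$ on the $N$ blocks, with $\varepsilon=c/\sqrt{mN}$. Then $\alpha=a/(1+\varepsilon)$, so the target changes by order $\varepsilon$. The KL divergence is $O(mN\varepsilon^2)$ for the panel and, by (S2), $O(N\varepsilon^2)$ for the summary data.

For small $c$, Le Cam's two-point argument gives the rates $1/n$ and $1/(mN)$, each with probability at least $1/4$. For Theorem 4, hold $\Sigma_\beta=I$ and $\beta=u/2$ fixed, and then exchange the roles of the traits.

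These bounds suffice when $m\ge q+8$ in Theorem 2, when $m\ge q+4$ in Theorem 4, and whenever $N$ is bounded. It remains to treat smaller panels and large $N$.

### S6.3. Mixture bound for Theorem 2

*The priors.* Take $\mu=\mu^+-\mu^-$ from Lemma S3 with $j=2$. Define the probability measures
$$\pi_\pm=N^{-1/2}\mu^\pm+\big(1-\tfrac12N^{-1/2}\|\mu\|\big)\delta_I , \tag{S10}$$
where $\delta_I$ is the point mass at $I$. Let $N'=\lfloor\delta^2N\rfloor$ and $\vartheta=c_0/(\delta N)$. We choose $c_0$ small first and $\delta$ small afterwards, and the constants below do not depend on $\delta$. Since $N\le Kn$, we can ensure that $n\vartheta\ge2\kappa$.

Under the prior $\Pi_\pm$, there are $N'$ active blocks, on which independently
$$\Sigma_k\sim\pi_\pm,\qquad a_k\mid\Sigma_k\sim N(0,\vartheta I-\Sigma_k/n),\qquad\alpha_k=\Omega_ka_k .$$
The other blocks have $\Sigma_k=I$ and $\alpha_k=0$. Under either prior,
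$$E\sum_k|\alpha_k|^4\le Cc_0^2/N,\qquad Eh\le C\delta,\qquad\operatorname{Var}(g)\le C/N. \tag{S11}$$
By Markov's inequality, we can make the prior probability of leaving the parameter space at most $1/20$.

We have $E(|\alpha_k|^2\mid\Sigma_k)=\vartheta\operatorname{tr}\Omega_k^2-\operatorname{tr}\Omega_k/n$. So, for large $N$, the prior means of $g$ differ by
$$\Psi=N'\vartheta N^{-1/2}\{\Gamma_2-\Gamma_1/(n\vartheta)+O(1)\}\ge c\,\delta\sqrt{\Lambda_2(d)/N}.$$
Since $\Lambda_2(d)\to\infty$, (S11) shows that $g$ lies within $\Psi/4$ of its prior mean with probability tending to one.

*An auxiliary experiment.* We change the law (S2) in two steps.

1. Delete the term $-aa^T$ from the covariance. After whitening, this changes one variance from $1-h$ to $1$. The cost in total variation is at most $Ch$.
2. On the active blocks, replace the covariance $s\Sigma_k/n$ by $s^2\Sigma_k/n$. The KL divergence is $\frac12N'q\,E(s-1-\log s)\le CN'/n$. The cost in total variation is at most $C\delta$.

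Integrated over the parameter space against either prior, the total cost is at most $C\delta$.

The auxiliary experiment is defined for all values of the parameters. In it, after integrating out $a$, the active $\hat a_k$ are independent $N(0,s^2\vartheta I)$ given $(s,\Sigma)$. The summary data are therefore independent of the panel and have the same law under both priors.

Let $f_\pm=\int\phi_\Sigma\,d\pi_\pm$. Since $f_-\ge\phi_I/2$, the KL divergence between the two laws of the panel is at most
$$N'\int(f_+-f_-)^2/f_-\le2N'\chi(\mu)^2/N\le C\delta^2 .$$

*Conclusion.* Given an estimator $\tilde g$, test between the priors by comparing $\tilde g$ with the midpoint of the two prior means. In the auxiliary experiment, this test errs with probability at least $1/2-C\delta$ under one of the priors. If it errs and $g$ is within $\Psi/4$ of its prior mean, then $|\tilde g-g|\ge\Psi/4$. Returning to the original experiment, we obtain
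$$\sup P\big(|\tilde g-g|\ge\Psi/4\big)\ge\tfrac12-C\delta-\tfrac1{20}-o(1)\ge\tfrac14$$
for small $\delta$ and large $N$, where the supremum is over the parameter space. This proves Theorem 2. ∎

### S6.4. Mixture bound for Theorem 4

By symmetry, assume $m_\alpha\le q+3$. Take $\mu_\alpha$ from Lemma S3 with $j=1$. Take $\mu_\beta$ in the same way if $m_\beta\le q+3$, and let $\mu_\beta=\delta_I$ otherwise. The product $\mu=\mu_\alpha\otimes\mu_\beta$ has total mass zero and $\|\mu\|\le N^{1/2}$. For the pair of panel blocks, $\chi(\mu)=\chi(\mu_\alpha)\chi(\mu_\beta)\le C$.

On the active blocks, draw $(\Sigma_{\alpha,k},\Sigma_{\beta,k})$ from (S10), with the point mass placed at $(I,I)$. Given these matrices, let $(a_k,b_k)$ be centered Gaussian with covariance
$$\begin{pmatrix}\vartheta I-\Sigma_{\alpha,k}/n_\alpha&\vartheta I/2\\ \vartheta I/2&\vartheta I-\Sigma_{\beta,k}/n_\beta\end{pmatrix}.$$
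This is positive semidefinite because $n\vartheta\ge2\kappa$. The bounds (S11) hold for both traits, with $g=g_{\alpha\beta}$.

Apply the auxiliary modification to both GWAS. The pairs $(\hat a_k/s_\alpha,\hat b_k/s_\beta)$ on the active blocks then have a Gaussian law that does not depend on the LD matrices. The prior means of the target differ by
$$\Psi=\frac{N'\vartheta}{2\sqrt N}\operatorname{tr}\Big(\int\Sigma^{-1}d\mu_\alpha\int\Sigma^{-1}d\mu_\beta\Big)\ge c\,\delta\sqrt{\frac{\Lambda_1(m_\alpha-q)\Lambda_1(m_\beta-q)}N}$$
for large $N$, by Lemma S3 together with $\operatorname{tr}\bar V=1$ and $\operatorname{tr}\bar V^2\ge1/q$. The KL bound and the testing argument of Section S6.3 now apply unchanged. ∎
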